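\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cat}{\operatorname{cat}}
\newcommand{\cuplen}{\operatorname{cup}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\rtop}{r_{\textup{top}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\defeq}{\stackrel{\smash{\textnormal{\tiny def}}}{=}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\S{\mathcal{S}}
\def\m{\mathfrak{m}}
\def\e{\mathbf{e}}
\def\v{\mathbf{v}}
\def\x{\mathbf{x}}
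\def\z{\mathbf{z}}

\begin{document}

\title{Real Tensor Subspaces Without Product Vectors\\ and the Category of $\SO(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    Let $r(n,p)$ be the smallest codimension of a subspace of $(\R^n)^{\otimes p}$ that contains no non-zero product vector. Over the complex numbers the answer is $p(n-1)+1$. We show that the real answer is asymptotically the same when $n \to \infty$ and $p \leq \log_2 n$, but that it never exceeds $n^2/4+2$, however large $p$ is. We also give an explicit such subspace, of codimension at most $\binom{n}{2}+1$, that is certified by a semidefinite program based on partial transposes. Our lower bound is topological, and it implies that the Lusternik--Schnirelmann category of $\SO(n)$ is at least $(1-o(1))\,n\log_2 n$, which is asymptotically twice its mod $2$ cup length.
\end{abstract}

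\section{Introduction}\label{sec:intro}

A subspace of $(\R^n)^{\otimes p}$ is called \emph{rank-one-avoiding} if it contains no non-zero product vector $\v_1 \otimes \cdots \otimes \v_p$. The size of the largest such subspace is described by the quantity
\[
    r(n,p) \defeq \min\big\{\operatorname{codim}(\S) : \S \subseteq (\R^n)^{\otimes p} \text{ is rank-one-avoiding}\big\}.
\]
Over $\C$ these are the completely entangled subspaces of quantum information theory, and Wallach \cite{Wal02} and Parthasarathy \cite{Par04} showed that their smallest codimension is $p(n-1)+1$ (see \cite{CXY26} for a recent generalization). In particular, each additional tensor factor costs another $n-1$ dimensions.

Johnston and Pipes \cite{JP23} used partial transposes and the numerical range to bound optimization problems over real product vectors, with any number of tensor factors. Their method detects real rank-one-avoiding subspaces that are larger than any complex one, and this raises the question of how much larger real subspaces can be. When $p = 2$ this is the classical problem of nonsingular bilinear maps \cite[Chapter~12]{Sha00}, and the two fields give nearly the same answer: $r(n,2) = 2n - O(\log n)$ \cite{Dav84}.

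In this work, we show that there are two different regimes when $p$ is allowed to grow. Our main results are summarized by the inequalities
\begin{align}\label{eq:summary}
    (1-o(1))\, n \min\{p, \log_2 n\} \;\leq\; r(n,p) \;\leq\; \min\big\{p(n-1)+1,\ n^2/4+2\big\},
\end{align}
where the $o(1)$ term tends to $0$ as $n \to \infty$, uniformly in $p$. The first $\log_2 n$ factors thus cost asymptotically as much as they do over $\C$, while the total cost of arbitrarily many factors is at most quadratic in $n$. The proofs have the following consequences:

\begin{itemize}
    \item For every $p$, there is an explicit rank-one-avoiding subspace that is defined by at most $\binom{n}{2}+1$ equations with coefficients $0$ and $\pm 1$. It is certified by the multipartite version of the semidefinite program considered in \cite{JP23}.

    \item The Lusternik--Schnirelmann category of the rotation group satisfies $\cat(\SO(n)) \geq (1-o(1))\,n\log_2 n$. This category equals the mod $2$ cup length when $n \leq 10$ \cite{JS99,IMN05,IKM16}, and to our knowledge it was not known whether the two always agree. The cup length is $\frac{1}{2}n\log_2 n + O(n)$, so they differ for all sufficiently large $n$.
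\end{itemize}

We do not determine the order of growth of $\max_p r(n,p)$. Inequalities~\eqref{eq:summary} place it between $n\log n$ and $n^2$.

Both bounds build on earlier ideas. Our subspace is a signed variant of the complex one in \cite{Par04,Bha06}. Its analysis uses the classical quadratic equations of pure spinors \cite{Che54}, together with the device of adding up all coordinates of the same weight, which is familiar from Hodge algebras \cite{DEP82}. The use of generalized cohomology to rule out nonsingular bilinear maps goes back to Astey \cite{Ast80} and Davis \cite{Dav84}. Products of more than two projective spaces were analyzed in Brown--Peterson theory by Johnson and Wilson \cite{JW85}, with applications to immersions \cite{SW90} and to higher topological complexity \cite{Dav18}. We use the same mechanism as those papers, in the form provided by Drinfeld's ring of level structures \cite{Dri74} (see \cite{GS99} for the role of this ring in topology). We apply it to the tensor product of all $p$ tautological line bundles, with estimates that are uniform in $p$.

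\subsection{Organization of Paper}

Section~\ref{sec:prelim} fixes notation and collects the facts about Clifford algebras that we need. Section~\ref{sec:main} contains the two main results (Theorems~\ref{thm:upper} and~\ref{thm:lower}), and Section~\ref{sec:comparison} compares them with classical bounds. Section~\ref{sec:app_opt} applies them to tensor optimization, and Section~\ref{sec:app_cat} to the category of $\SO(n)$. The lower bound is proved in Section~\ref{sec:borsuk}, where we derive it from a Borsuk--Ulam theorem for products of spheres. The ring used in that proof is constructed in Appendix~\ref{sec:ring}.

\section{Subspaces Without Product Vectors}\label{sec:prelim}

Throughout, $n \geq 2$ and $p \geq 1$ are integers. The standard basis of $\R^n$ is indexed from zero, as $\e_0,\ldots,\e_{n-1}$, and $M_n^{\textup{S}}$ denotes the space of real symmetric $n \times n$ matrices.

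A subspace of $(\R^n)^{\otimes p}$ of codimension at most $r$ is the kernel of a linear map to $\R^r$, which is the same thing as a multilinear map $f : (\R^n)^p \to \R^r$. The subspace is rank-one-avoiding exactly when $f$ is \emph{nonsingular}, meaning that $f(\v_1,\ldots,\v_p) \neq 0$ whenever every $\v_j$ is non-zero. Multiplication of polynomials of degree less than $n$ is nonsingular, so
\begin{align}\label{eq:trivial}
    r(n,p) \leq p(n-1)+1.
\end{align}

We call a continuous map from a product of spheres to $\R^r$ \emph{multi-odd} if it changes sign when any one of its arguments does. Let $\rtop(n,p)$ be the least $r$ for which there is a multi-odd map $(S^{n-1})^p \to \R^r$ with no zero. Then $\rtop(n,p) \leq r(n,p)$. Both quantities are non-decreasing in $n$ and in $p$, as can be seen by restricting or fixing arguments.

Let $\Gamma_j$ denote transposition of the $j$-th tensor factor of a matrix acting on $(\R^n)^{\otimes p}$. The matrices fixed by every $\Gamma_j$ form the space $(M_n^{\textup{S}})^{\otimes p}$, which is spanned by the matrices $\x\x^T$ with $\x$ a product vector. If $P_\S$ is the orthogonal projection onto $\S$, then the multipartite version of the semidefinite program from \cite{JP23} is
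\begin{align}\begin{split}\label{eq:sdp}
    \textup{maximize:} & \ \tr(P_\S X) \\
    \textup{subject to:} & \ \Gamma_j(X) = X \ \text{ for } 1 \leq j \leq p \\
    & \ \tr(X) = 1, \quad X \succeq O.
\end{split}\end{align}
We say that this program \emph{certifies} $\S$ if its optimal value is less than $1$, or equivalently if no feasible $X$ has its range inside $\S$. Every certified subspace is rank-one-avoiding, since $\x\x^T$ is feasible for each unit product vector $\x$.

Let $\mathcal{C}_n$ be the real Clifford algebra generated by $\R^n$, with relations $\e_i^2 = 1$ and $\e_i\e_j = -\e_j\e_i$ for $i \neq j$. It has a basis indexed by the subsets $I \subseteq \{0,\ldots,n-1\}$, where $\e_I$ is the product of the $\e_i$ with $i \in I$ in increasing order. We write $I \sd J$ for the symmetric difference of two sets. The following identities are classical, and we include the short proof.

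\begin{lemma}\label{lem:clifford}
    Let $\v_1,\ldots,\v_p \in \R^n$, and write their product in $\mathcal{C}_n$ as $g = \v_1\cdots\v_p = \sum_I g_I\e_I$. Then
    \begin{align}\label{eq:norm}
        \sum_I g_I^2 = \|\v_1\|^2 \cdots \|\v_p\|^2.
    \end{align}
    Furthermore, if $|I| \equiv |J| \pmod 2$ and $a \in I \sd J$, then
    \begin{align}\label{eq:exchange}
        g_Ig_J = \sum_{i \in (I \sd J) \setminus \{a\}} \pm\, g_{I \sd \{a,i\}}\, g_{J \sd \{a,i\}},
    \end{align}
    where the signs do not depend on $\v_1,\ldots,\v_p$.
\end{lemma}

\begin{proof}
    Left multiplication by $\e_i$ is a signed permutation of the basis whose square is the identity, so it is symmetric. Left multiplication by $\v \in \R^n$ is therefore symmetric with square $\|\v\|^2$, and Equation~\eqref{eq:norm} follows.

    For Equation~\eqref{eq:exchange} we may assume that each $\v_j$ is a unit vector. If $\v$ is a unit vector, then $\v^2 = 1$ and the vectors $\v\e_i\v = 2v_i\v - \e_i$ form an orthonormal basis of $\R^n$. Hence $\v \otimes \v$ commutes with $\sum_i \e_i \otimes \e_i$ in the ordinary (ungraded) tensor product $\mathcal{C}_n \otimes \mathcal{C}_n$. The same is then true of $g \otimes g$, so
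    \begin{align}\label{eq:casimir}
        \sum_i \e_ig \otimes \e_ig = \sum_i g\e_i \otimes g\e_i.
    \end{align}
    Put $K = I \sd \{a\}$ and $L = J \sd \{a\}$, and compare the coefficients of $\e_K \otimes \e_L$. On each side, the $i$-th term contributes $\pm g_{K \sd \{i\}}g_{L \sd \{i\}}$. We have
    \[
        \e_{K \sd \{i\}}\,\e_i = (-1)^{|K \setminus \{i\}|}\,\e_i\,\e_{K \sd \{i\}},
    \]
    and likewise for $L$. Since $|K| \equiv |L| \pmod 2$, the signs on the two sides of Equation~\eqref{eq:casimir} differ exactly when $i \in K \sd L = I \sd J$. Thus $\sum_{i \in I \sd J} \pm g_{K \sd \{i\}}g_{L \sd \{i\}} = 0$, and the term with $i = a$ is $\pm g_Ig_J$.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the construction. The entries of a vector $\x \in (\R^n)^{\otimes p}$ are indexed by words $\mathbf{i} = (i_1,\ldots,i_p)$ in the alphabet $\{0,\ldots,n-1\}$. Let $\inv(\mathbf{i})$ be the number of pairs $a < b$ with $i_a > i_b$, and let $I(\mathbf{i})$ be the set of letters that occur an odd number of times in $\mathbf{i}$. The \emph{weight} $w(I)$ of a set $I$ is the sum of its members. Define
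\[
    \S_{n,p} \defeq \bigg\{ \x \in (\R^n)^{\otimes p} : \sum_{\mathbf{i}\,:\,w(I(\mathbf{i})) = k} (-1)^{\inv(\mathbf{i})}x_{\mathbf{i}} = 0 \ \text{ for all } k \geq 0 \bigg\}.
\]

\begin{theorem}\label{thm:upper}
    For all $n \geq 2$ and $p \geq 1$, the subspace $\S_{n,p}$ is certified by the semidefinite program~\eqref{eq:sdp}, and is thus rank-one-avoiding. Its codimension is at most
    \[
        1 + \sum_{j=1}^{\min\{n,p\}} (n-j) \;\leq\; \binom{n}{2} + 1.
    \]
    Moreover, $r(n,p) \leq n^2/4+2$.
\end{theorem}

\begin{proof}
    The set $I(\mathbf{i})$ has at most $\min\{n,p\}$ members, so its weight lies between $0$ and $\sum_{j=1}^{\min\{n,p\}}(n-j)$. This proves the bound on the codimension.

    Let $G$ be the matrix of the linear map $\v_1 \otimes \cdots \otimes \v_p \mapsto \v_1\cdots\v_p \in \mathcal{C}_n$, with rows indexed by the sets $I$ satisfying $|I| \equiv p \pmod 2$. Let $\z_k$ be the indicator vector of those sets that have weight $k$. Since $\e_{i_1}\cdots\e_{i_p} = (-1)^{\inv(\mathbf{i})}\e_{I(\mathbf{i})}$, the equations defining $\S_{n,p}$ are $\z_k^TG\x = 0$.

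    Suppose that $X$ is feasible in~\eqref{eq:sdp} and has its range inside $\S_{n,p}$. Then $Y = GXG^T$ is positive semidefinite and $\z_k^TY\z_k = 0$ for all $k$. Since $X$ is a linear combination of matrices $\x\x^T$ with $\x$ a product vector, Lemma~\ref{lem:clifford} gives $\tr(Y) = \tr(X) = 1$ and
    \begin{align}\label{eq:Y_exchange}
        Y_{I,J} = \sum_{i \in (I \sd J) \setminus \{a\}} \pm\, Y_{I \sd \{a,i\},\, J \sd \{a,i\}} \quad \text{whenever } a \in I \sd J.
    \end{align}

    We show by induction on $k$ that every row of $Y$ indexed by a set of weight $k$ is zero. Assume that this holds for all smaller weights, and let $I \neq J$ both have weight $k$. Let $a$ be the largest member of $I \sd J$. By symmetry of $Y$ we may assume that $a \in I$. Every other $i \in I \sd J$ then satisfies
    \[
        w\big(I \sd \{a,i\}\big) \leq k - a + i < k,
    \]
    so $Y_{I,J} = 0$ by Equation~\eqref{eq:Y_exchange}. It follows that $0 = \z_k^TY\z_k = \sum_{w(I) = k} Y_{I,I}$. Because $Y$ is positive semidefinite, each of these diagonal entries is zero, and so is its row. This completes the induction. We conclude that $Y = O$, which contradicts $\tr(Y) = 1$.

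    For the last claim, put $m = \lceil n/2 \rceil$. By monotonicity it suffices to bound $r(2m,p)$ for even $p$. Every non-zero vector of $\R^{2m}$ acts invertibly on the complex spinor module, and sends pure spinors to pure spinors of the opposite parity. The even pure spinors form the cone over a complex projective variety of dimension $\binom{m}{2}$ \cite{Che54}, so there is a complex linear map $\Pi$ to $\C^{\binom{m}{2}+1}$ that vanishes on no non-zero even pure spinor. Fix one such spinor $\psi$. The map $(\v_1,\ldots,\v_p) \mapsto \Pi(\v_1\cdots\v_p\psi)$ is then real multilinear and nonsingular, so $r(n,p) \leq m(m-1)+2 \leq n^2/4+2$.
\end{proof}

The next result says that the trivial bound~\eqref{eq:trivial} is close to the truth as long as $2^p$ is somewhat smaller than $n$. Its proof needs different tools and is postponed to Section~\ref{sec:borsuk}.

\begin{theorem}\label{thm:lower}
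    For all $n \geq 2$ and $p \geq 1$,
    \[
        r(n,p) \;\geq\; \rtop(n,p) \;>\; pn - 6p^3\,2^p\lceil \log_2 n \rceil.
    \]
\end{theorem}

For fixed $p$ this gives $r(n,p) = pn - O(\log n)$. When $p$ grows with $n$, it gives the left half of~\eqref{eq:summary}:

\begin{corollary}\label{cor:uniform}
    As $n \to \infty$ we have, uniformly in $p \geq 1$,
    \[
        \rtop(n,p) \geq \left(1 - O\Big(\frac{\log\log n}{\log n}\Big)\right) n\min\{p,\log_2 n\}.
    \]
    In particular, $r(n,p) = (1-o(1))\,pn$ uniformly for $p \leq \log_2 n$.
\end{corollary}

\begin{proof}
    Put $L = \log_2 n$ and $p_0 = \min\{p, \lfloor L - 4\log_2 L \rfloor\}$, which is positive for large $n$. Then $p_0 \leq L$, $2^{p_0} \leq n/L^4$, and $\lceil L \rceil \leq 2L$. Theorem~\ref{thm:lower} therefore gives
    \[
        \rtop(n,p) \geq \rtop(n,p_0) > (1 - 12/L)\,np_0.
    \]
    The first claim follows, and the second then follows from Inequality~\eqref{eq:trivial}.
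\end{proof}

\subsection{Comparison with Known Bounds}\label{sec:comparison}

The Hurwitz--Radon theorem already gives an upper bound that does not depend on $p$. It provides a nonsingular bilinear map $\R^n \times \R^d \to \R^d$ with $d$ of order $2^{n/2}$, and this map can be iterated. By Adams' theorem on vector fields on spheres, no smaller $d$ admits such a map (see \cite[Chapter~12]{Sha00}), so iterating a bilinear map on a fixed space always costs exponentially many dimensions. Theorem~\ref{thm:upper} also passes through an exponentially large space, but then uses the quadratic equations~\eqref{eq:exchange} to discard most of it.

\begin{example}\label{exam:upper}
    The subspace $\S_{2,2}$ is defined by $x_{00} + x_{11} = 0$ and $x_{01} - x_{10} = 0$, so it consists of the symmetric $2 \times 2$ matrices with trace zero. For every $p$, the subspaces $\S_{2,p}$ and $\S_{3,p}$ have codimension at most $2$ and $4$, respectively.

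    For a larger instance, take $n = 100$ and $p = 10^6$. A complex subspace without product vectors needs codimension $99{,}000{,}001$, and the Hurwitz--Radon construction gives $2^{50}$. The subspace $\S_{n,p}$ has codimension at most $4951$, and the last part of the proof of Theorem~\ref{thm:upper} gives $r(n,p) \leq 2452$.
\end{example}

We are not aware of an earlier lower bound on $r(n,p)$ that exceeds $2n$. Results about bilinear maps cannot provide one, because $r(n,2) < 2n$. The Hopf--Stiefel argument extends to any number of factors, and shows that a nonsingular map to $\R^r$ forces
\[
    (t_1 + \cdots + t_p)^r = 0 \quad \text{in} \quad \F_2[t_1,\ldots,t_p]/(t_1^n,\ldots,t_p^n).
\]
However, this equation holds for every $p$ as soon as $r \geq 2^{\lceil \log_2 n \rceil}$.

\begin{example}\label{exam:lower}
    Take $n = 300$ and $p = 3$. The Hopf--Stiefel argument cannot give a lower bound above $512$, and a result about bilinear maps cannot give one above $599$. Our results give
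    \[
        769 \leq r(300,3) \leq 895.
    \]
    The lower bound is Theorem~\ref{thm:borsuk} below with $b_1 = b_2 = b_3 = 128$, $q = 7$, $\nu = 1$, and $M = 22$.
\end{example}

\section{Some Applications}\label{sec:applications}

\subsection{Application to Tensor Optimization}\label{sec:app_opt}

For a symmetric matrix $B$ acting on $(\R^n)^{\otimes p}$, let $\mu_{\textup{min}}(B)$ be the minimum of $\x^TB\x$ over unit product vectors $\x$. The results of \cite{JP23} bound this quantity from below by eigenvalues. The number $r(n,p)$ determines exactly which eigenvalues of $B$ always bound it from above.

\begin{corollary}\label{cor:eigenvalues}
    Let $B$ be symmetric with eigenvalues $\lambda_1 \geq \lambda_2 \geq \cdots \geq \lambda_{n^p}$. Then $\mu_{\textup{min}}(B) \leq \lambda_{r(n,p)}$, and no larger index works for all $B$. In particular, if $\mu_{\textup{min}}(B) > 0$ then $B$ has at least $(1-o(1))\,n\min\{p,\log_2 n\}$ positive eigenvalues, while for every $p$ there is such a matrix with at most $n^2/4+2$ positive eigenvalues.
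\end{corollary}

\begin{proof}
    Write $r = r(n,p)$. Orthonormal eigenvectors for $\lambda_r,\ldots,\lambda_{n^p}$ span a subspace of codimension $r-1$. It therefore contains a unit product vector $\x$, and $\x^TB\x \leq \lambda_r$. Conversely, if $\S$ is rank-one-avoiding of codimension $r$, then $B = I - P_\S$ has rank $r$, and $\mu_{\textup{min}}(B) > 0$ by compactness. The remaining claims follow from~\eqref{eq:summary}.
\end{proof}

\begin{remark}
    The program~\eqref{eq:sdp} is strictly feasible. By semidefinite programming duality, Theorem~\ref{thm:upper} thus gives a symmetric matrix $B$ with $\lambda_{\textup{max}}(B) < 1$ whose quadratic form agrees with that of $P_{\S_{n,p}}$ on all real product vectors. We do not claim that the numerical range bound of \cite{JP23} succeeds when it is applied to the projection itself.
\end{remark}

\subsection{Application to the Category of \texorpdfstring{$\SO(n)$}{SO(n)}}\label{sec:app_cat}

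The \emph{Lusternik--Schnirelmann category} $\cat(Z)$ of a space $Z$ is the least $c$ such that $Z$ can be covered by $c+1$ open sets, each contractible in $Z$. Every smooth function on a closed manifold $Z$ has more than $\cat(Z)$ critical points \cite{CLOT03}. Computing the category of Lie groups is part of the first problem on Ganea's list \cite{Gan71}.

The standard lower bound is the mod $2$ \emph{cup length} $\cuplen(Z)$, the largest number of positive-degree classes in $H^*(Z;\F_2)$ with non-zero product. The ring $H^*(\SO(n);\F_2)$ is the tensor product, over odd $i < n$, of the rings $\F_2[\beta_i]/(\beta_i^{h_i})$, where $h_i$ is the least power of $2$ with $ih_i \geq n$ \cite[Theorem~3D.2]{Hat02}. If $\nu_2(j)$ denotes the exponent of $2$ in $j$, it follows that
\begin{align}\label{eq:cup}
    \cuplen(\SO(n)) = \sum_{i < n,\ i \text{ odd}} (h_i - 1) = \sum_{j=1}^{n-1} 2^{\nu_2(j)} = \tfrac{1}{2}n\log_2 n + O(n).
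\end{align}

\begin{theorem}\label{thm:cat}
    For all $n \geq 2$ and $p \geq 1$ we have $\cat(\SO(n)) \geq \rtop(n,p) - 1$. Consequently,
    \[
        \cat(\SO(n)) \geq n\log_2 n - O(n\log\log n) \quad \text{and} \quad \liminf_{n \to \infty} \frac{\cat(\SO(n))}{\cuplen(\SO(n))} \geq 2.
    \]
\end{theorem}

\begin{proof}
    By monotonicity we may assume that $p$ is even. Let $O_0,\ldots,O_c$ be open sets that cover $\SO(n)$ and are contractible in it, and let $\rho_0,\ldots,\rho_c$ be a subordinate partition of unity. The double cover $\pi : \Spin(n) \to \SO(n)$ is trivial over each $O_j$, so there are continuous functions $\varepsilon_j : \pi^{-1}(O_j) \to \{\pm 1\}$ with $\varepsilon_j(-g) = -\varepsilon_j(g)$. Extending by zero, we obtain a continuous map
    \[
        \Phi : \Spin(n) \to \R^{c+1}, \qquad \Phi(g) = \big(\rho_j(\pi(g))\,\varepsilon_j(g)\big)_{j=0}^{c},
    \]
    which has no zero and satisfies $\Phi(-g) = -\Phi(g)$. A product of $p$ unit vectors in $\mathcal{C}_n$ lies in $\Spin(n)$, so $(\v_1,\ldots,\v_p) \mapsto \Phi(\v_1\cdots\v_p)$ is a multi-odd map with no zero. Hence $c + 1 \geq \rtop(n,p)$. Now take $p \geq \log_2 n$ in Corollary~\ref{cor:uniform} and compare with Equation~\eqref{eq:cup}.
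\end{proof}

\begin{example}
    Let $n = 2^{26} + 2^{22}$. Equation~\eqref{eq:cup} gives
    \[
        \cuplen(\SO(n)) = 26 \cdot 2^{25} + 2^{26} + 22 \cdot 2^{21} = 470 \cdot 2^{21}.
    \]
    Theorem~\ref{thm:borsuk} below applies with $p = 16$, $q = 25$, $b_j = 2^{25}$, $\nu = 15$, and $M = 2^{21}$. It gives $\rtop(n,16) > 2^{30}$, so $\cat(\SO(n)) \geq 512 \cdot 2^{21}$. We have not tried to find the smallest $n$ for which the category exceeds the cup length.
\end{example}

\section{A Multipartite Borsuk--Ulam Theorem}\label{sec:borsuk}

It remains to prove Theorem~\ref{thm:lower}. We deduce it from the following more precise statement, in which the spheres may have different dimensions.

\begin{theorem}\label{thm:borsuk}
    Let $p, M \geq 1$ and $q \geq 0$ be integers, let $b_1,\ldots,b_p$ be non-negative multiples of $2^q$, and put $N = b_1 + \cdots + b_p$. Let $\nu$ be the exponent of $2$ in $N!/(b_1!\cdots b_p!)$, and suppose that
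    \[
        (p-1+\nu)(2^p-1) < M \quad \text{and} \quad pM \leq 2^q.
    \]
    Then every multi-odd map $S^{2(b_1+M)-1} \times \cdots \times S^{2(b_p+M)-1} \to \R^{2N}$ has a zero.
\end{theorem}

The Hopf--Stiefel argument stops working because the relevant multinomial coefficients are even. We will instead expand $(t_1 + \cdots + t_p)^N$ in a ring where $2$ is non-zero and behaves like a polynomial of degree $2^p-1$ in $t_1,\ldots,t_p$.

Let $E$ be Morava $E$-theory of height $p$ at the prime $2$, with residue field $\F_2$. (The letter $p$ still denotes the number of spheres, and is not assumed to be prime.) Let $V = \{\pm 1\}^p$, and let $L_j$ be the complex line bundle on the classifying space $BV$ given by the $j$-th sign character. We use only the following standard facts, for which we refer to \cite{Rez98} and \cite[Section~5]{HKR00}.

\begin{itemize}
    \item[(E1)] $E$ is a commutative, complex-oriented cohomology theory with coefficient ring $A[u^{\pm 1}]$, where $u$ has degree $2$ and $A = \Z_2[[u_1,\ldots,u_{p-1}]]$ is a power series ring over the $2$-adic integers. Thom classes and Euler classes of complex vector bundles may therefore be taken in degree $0$. For line bundles, $e(L \otimes L') = e(L) +_F e(L')$, where $F$ is a commutative formal group law over $A$.

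    \item[(E2)] Put $u_0 = 2$ and $u_p = 1$. For $0 \leq j \leq p$, the series $[2](x) = x +_F x$ satisfies
    \[
        [2](x) \equiv u_jx^{2^j} \mod \big(u_0,\ldots,u_{j-1},x^{2^j+1}\big).
    \]

    \item[(E3)] With $t_j = e(L_j)$, we have $E^*(BV) = R[u^{\pm 1}]$, where
    \[
        R = A[[t_1,\ldots,t_p]]\big/\big([2](t_1),\ldots,[2](t_p)\big).
    \]
\end{itemize}

If $D$ is a regular local ring with maximal ideal $\m$ and $0 \neq y \in D$, let $\ord(y)$ be the largest $d$ such that $y \in \m^d$. The class of $y$ in $\m^d/\m^{d+1}$ is its \emph{initial form}. The associated graded ring of $D$ is a polynomial ring, so $\ord(yy') = \ord(y) + \ord(y')$. The next lemma describes Drinfeld's ring, and is proved in Appendix~\ref{sec:ring}.

\begin{lemma}\label{lem:ring}
    There is a surjective ring homomorphism $R \to D$ and an element $c \in R$ such that:
    \begin{enumerate}
        \item[(a)] $D$ is a regular local ring of dimension $p$, with maximal ideal $\m = (t_1,\ldots,t_p)$ and residue field $\F_2$;
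        \item[(b)] $c$ annihilates the kernel of $R \to D$; and
        \item[(c)] in $D$ we have $\ord(c) = \ord(2) = 2^p - 1$.
    \end{enumerate}
\end{lemma}

We also need to control which classes on $BV$ become zero on a product of projective spaces.

\begin{lemma}\label{lem:kernel}
    Let $k_1,\ldots,k_p \geq 1$ and let $Z = (S^{2k_1-1} \times \cdots \times S^{2k_p-1})/V$. If $y \in R$ pulls back to zero under the classifying map $Z \to BV$, then
    \[
        c^{p-1}y \in \big(t_1^{k_1},\ldots,t_p^{k_p}\big).
    \]
\end{lemma}

\begin{proof}
    Write $H_s(R)$ and $H_s(D)$ for the Koszul homology of the sequence $t_1^{k_1},\ldots,t_p^{k_p}$ with coefficients in $R$ and $D$. This sequence is regular on $D$ by Lemma~\ref{lem:ring}(a), so $H_s(D) = 0$ for $s \geq 1$. By Lemma~\ref{lem:ring}(b), multiplication by $c$ on $R$ factors as a composition $R \to D \to R$ of $R$-linear maps. Hence
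    \begin{align}\label{eq:koszul}
        c\,H_s(R) = 0 \quad \text{for all } s \geq 1.
    \end{align}

    For a pointed $V$-space $T$, let $h^*(T) = \widetilde{E}^*(EV_+ \wedge_V T)$ be its reduced Borel cohomology, where $EV$ is the universal cover of $BV$. This is a cohomology theory with values in $R$-modules. Let $U_j = \C^{k_j}$, with $V$ acting by the $j$-th sign character, and write $S(U_j)$ for its unit sphere and $S^{U_j}$ for its one-point compactification. For $J \subseteq \{1,\ldots,p\}$, put $U_J = \bigoplus_{j \in J} U_j$. By the Thom isomorphism, $h^*(S^{U_J}) \cong R[u^{\pm 1}]$. Under these identifications, the inclusion $S^{U_{J \setminus \{j\}}} \to S^{U_J}$ induces multiplication by the Euler class $t_j^{k_j}$.

    Let $C_j$ be the mapping cone of $S^0 \to S^{U_j}$. The cofiber sequence $S(U_j)_+ \to S^0 \to S^{U_j}$ identifies $C_j$ with $\Sigma S(U_j)_+$. Up to sign, it identifies the collapse $C_j \to C_j/S^{U_j} = S^1$ with the suspension of $S(U_j)_+ \to S^0$. Filter $C = C_1 \wedge \cdots \wedge C_p$ by letting $T_s$ consist of the points that have at least $s$ coordinates in the subspaces $S^{U_j}$, with $T_{p+1}$ the base point. Then
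    \[
        C = T_0 \supseteq T_1 \supseteq \cdots \supseteq T_{p+1} \quad \text{and} \quad T_s/T_{s+1} = \bigvee_{|J| = s} \Sigma^{p-s}S^{U_J}.
    \]
    Since $V$ acts freely on $\prod_j S(U_j)$, the map $h^p(T_0/T_1) \to h^p(C)$ is, up to sign, the pullback $R \to E^0(Z)$.

    By the description of the Euler classes above, the first page of the spectral sequence of this filtration is the Koszul complex of $t_1^{k_1},\ldots,t_p^{k_p}$ over $R[u^{\pm 1}]$. Let $K_s \subseteq R$ be the kernel of $h^p(T_0/T_1) \to h^p(T_0/T_{s+1})$. Then $K_1 = (t_1^{k_1},\ldots,t_p^{k_p})$, and $K_p$ is the kernel of $R \to E^0(Z)$. For $2 \leq s \leq p$, the module $K_s/K_{s-1}$ is the image of the $s$-th differential, whose source is a subquotient of $H_s(R)[u^{\pm 1}]$. Equation~\eqref{eq:koszul} thus gives $cK_s \subseteq K_{s-1}$, and so $c^{p-1}K_p \subseteq K_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borsuk}]
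    Put $k_j = b_j + M$, and suppose that there is a multi-odd map to $\R^{2N} = \C^N$ with no zero. It defines a nowhere-zero section of the sum of $N$ copies of $L_1 \otimes \cdots \otimes L_p$ over the space $Z$ of Lemma~\ref{lem:kernel}. The Euler class $t^N$ of this bundle therefore vanishes on $Z$, where $t = t_1 +_F \cdots +_F t_p$. Lemma~\ref{lem:kernel} shows that, in the ring $D$,
    \begin{align}\label{eq:membership}
        c^{p-1}t^N \in \mathfrak{a} \defeq \big(t_1^{k_1},\ldots,t_p^{k_p}\big).
    \end{align}

    We first remove the formal group law from this statement. Since $t \equiv t_1 + \cdots + t_p \pmod{\m^2}$, we can write $t = s_1 + \cdots + s_p$, where each $s_j$ is a unit multiple of $t_j$. Then $\m = (s_1,\ldots,s_p)$ and $\mathfrak{a} = (s_1^{k_1},\ldots,s_p^{k_p})$. Expanding $t^N$ in~\eqref{eq:membership} and dropping the terms that are divisible by some $s_j^{k_j}$ gives
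    \begin{align}\label{eq:expansion}
        y \defeq c^{p-1}\sum_{\alpha} \frac{N!}{\alpha_1!\cdots\alpha_p!}\, s_1^{\alpha_1}\cdots s_p^{\alpha_p} \in \mathfrak{a},
    \end{align}
    where the sum is over all $\alpha$ with $\sum_j \alpha_j = N$ and $0 \leq \alpha_j < b_j + M$.

    Next, we show that $\alpha = (b_1,\ldots,b_p)$ is the unique term whose coefficient has the smallest exponent of $2$. If $\sigma$ denotes the sum of binary digits, then by Legendre's formula this exponent is $\sum_j \sigma(\alpha_j) - \sigma(N)$. Write $\alpha_j = b_j + \delta_j$. The $\delta_j$ sum to zero and each is less than $M$, so $|\delta_j| < pM \leq 2^q$. Recall that $2^q$ divides $b_j$. If $\delta_j > 0$, then $\sigma(\alpha_j) = \sigma(b_j) + \sigma(\delta_j) > \sigma(b_j)$. If $\delta_j < 0$, then $b_j \geq 2^q$ and
    \[
        \sigma(\alpha_j) = \sigma(b_j - 2^q) + \sigma(2^q + \delta_j) \geq \big(\sigma(b_j) - 1\big) + 1 = \sigma(b_j).
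    \]
    Every $\alpha \neq (b_1,\ldots,b_p)$ has some $\delta_j > 0$, so its coefficient is divisible by $2^{\nu+1}$.

    By Lemma~\ref{lem:ring}(c), the term $\alpha = (b_1,\ldots,b_p)$ therefore has strictly smaller order than every other term in~\eqref{eq:expansion}. In the associated graded ring $\F_2[s_1,\ldots,s_p]$, the initial form of $y$ is thus
    \[
        g \cdot s_1^{b_1}\cdots s_p^{b_p}, \quad \text{where } g \neq 0 \text{ and } \deg(g) = (p-1+\nu)(2^p-1) < M.
    \]
    None of the monomials of this polynomial is divisible by any $s_j^{k_j}$.

    On the other hand, the initial forms of the members of $\mathfrak{a}$ generate exactly the monomial ideal $(s_1^{k_1},\ldots,s_p^{k_p})$. Indeed, the ideal that they generate contains this monomial ideal, and its codimension equals the length of $D/\mathfrak{a}$. That length is $k_1\cdots k_p$, because $s_1,\ldots,s_p$ is a regular system of parameters, and the monomial ideal has the same codimension. Hence $y \notin \mathfrak{a}$, which contradicts~\eqref{eq:expansion}.
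\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    Put $\ell = \lceil \log_2 n \rceil$ and $M = p\ell\,2^p$. We need to show that $\rtop(n,p) > p(n - 6pM)$, so we may assume that $n > 6pM$. Choose $q$ with $pM \leq 2^q < 2pM$, and let $b$ be the largest multiple of $2^q$ with $2(b+M) \leq n$. Then
    \[
        2b > n - 2M - 2^{q+1} > n - 6pM.
    \]
    Take $b_1 = \cdots = b_p = b$ in Theorem~\ref{thm:borsuk}. Since $b < 2^{\ell-1}$, we have $\nu \leq p\,\sigma(b) \leq p(\ell-1)$, and so $(p-1+\nu)(2^p-1) < M$. The theorem therefore applies, and gives
    \[
        \rtop(n,p) \geq \rtop\big(2(b+M),p\big) > 2pb > p(n - 6pM). \qedhere
    \]
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:ring}}\label{sec:ring}

We follow Drinfeld's construction \cite[Section~4]{Dri74}, adjoining one variable at a time. For $0 \leq j \leq p$, put
\[
    R_j = A[[t_1,\ldots,t_j]]\big/\big([2](t_1),\ldots,[2](t_j)\big).
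\]
For $I \subseteq \{1,\ldots,j\}$, let $t_I \in R_j$ be the sum under $+_F$ of the $t_i$ with $i \in I$, where $t_\emptyset = 0$. Each $t_I$ is a root of $[2](x)$, because $[2]$ is an endomorphism of $F$. We construct quotients $D_j$ of $R_j$ that are complete regular local rings of dimension $p$, with residue field $\F_2$ and regular system of parameters
\[
    t_1,\ldots,t_j,\ u_j,\ldots,u_{p-1}.
\]

Start with $D_0 = A$, and suppose that $D_{j-1}$ has been constructed for some $1 \leq j \leq p$. The elements $t_I$ with $I \subseteq \{1,\ldots,j-1\}$ lie in its maximal ideal, and they are distinct modulo the square of that ideal. Since $D_{j-1}$ is a complete local domain, we can divide out these roots one at a time to get
\begin{align}\label{eq:factor}
    [2](x) = \varphi_j(x)\prod_{I \subseteq \{1,\ldots,j-1\}} (x - t_I), \qquad \varphi_j \in D_{j-1}[[x]].
\end{align}
Modulo $(t_1,\ldots,t_{j-1})$, this reads $[2](x) = \varphi_j(x)\,x^{2^{j-1}}$. Applying (E2) successively shows that $u_0,\ldots,u_{j-2}$ lie in $(t_1,\ldots,t_{j-1})$, and then that $\varphi_j(0) \equiv u_{j-1}$ modulo this ideal. We may therefore replace $u_{j-1}$ by $\varphi_j(t_j)$ in the regular system of parameters $t_1,\ldots,t_j,u_{j-1},\ldots,u_{p-1}$ of $D_{j-1}[[t_j]]$. It follows that
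\[
    D_j \defeq D_{j-1}[[t_j]]\big/\big(\varphi_j(t_j)\big)
\]
is regular with the required parameters. It is a quotient of $R_j$ by Equation~\eqref{eq:factor}. Taking $D = D_p$ proves~(a).

Let $\mathfrak{k}_j$ be the kernel of $R_j \to D_j$, and define
\[
    c_j = \prod_{I \subseteq \{1,\ldots,j-1\}} (t_j - t_I) \in R_j \quad \text{and} \quad c = c_1c_2\cdots c_p.
\]
In the ring $R_j/\mathfrak{k}_{j-1}R_j = D_{j-1}[[t_j]]/([2](t_j))$, the image of $\mathfrak{k}_j$ is generated by $\varphi_j(t_j)$, and Equation~\eqref{eq:factor} shows that $c_j$ annihilates it. Thus $c_j\mathfrak{k}_j \subseteq \mathfrak{k}_{j-1}R_j$. Since $\mathfrak{k}_0 = 0$, we obtain $c\,\mathfrak{k}_p = 0$, which is~(b).

Finally, $c$ is a product of $2^p - 1$ factors, each of which has order $1$ in $D$, so $\ord(c) = 2^p - 1$. As in Equation~\eqref{eq:factor}, we can write
\[
    [2](x) = \psi(x)\prod_{I \subseteq \{1,\ldots,p\}} (x - t_I), \qquad \psi \in D[[x]].
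\]
Reducing modulo $\m$ and using (E2) with $j = p$ shows that $\psi(0)$ is a unit. Comparing the coefficients of $x$ then gives $2 = -\psi(0)\prod_{I \neq \emptyset} t_I$. Each $t_I$ in this product has order $1$, so $\ord(2) = 2^p - 1$, which proves~(c). \qed

\end{document}
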